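# One Kernel for Many Targets: When Is Stein Moment Matching Exact?

Claude

*Autonomous unpublished manuscript*

## Abstract

With a linear kernel, the full-rank fixed points of Stein variational gradient descent (SVGD) recover the mean and covariance of a Gaussian exactly, and the same kernel serves every Gaussian. We ask which other families of targets admit a single exact kernel of finite rank, and how many features it needs. The features may be arbitrary $C^1$ functions, subject only to integrability.

For the exponential tilts of a positive density, we prove that an exact kernel for the mean exists if and only if the density is a Gaussian times a polynomial. For Gaussians of known covariance, the number of features needed for a polynomial query equals, up to factors of dimension and degree, the size of the smallest algebraic branching program for its expectation. When the covariance also varies, we prove unconditional exponential lower bounds. In particular, there is a Bayesian linear regression model with an i.i.d. prior in which one coordinate of the posterior mean needs $2^{\Theta(d)}$ features.

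## 1 Introduction

An inference algorithm is usually designed once and then run on many distributions, such as all the posteriors that one model produces as the data change. Stein variational gradient descent (SVGD) (Liu and Wang, 2016) approximates a density $p$ on $\mathbb R^d$ by particles that are updated as

$$
x_i\leftarrow x_i+\frac{\epsilon}{n}\sum_{j=1}^n\big[\nabla\log p(x_j)\,k(x_j,x_i)+\nabla_{x_j}k(x_j,x_i)\big].
$$

The target enters only through its score, and the main design choice is the kernel $k$.

Most finite-particle theory for SVGD bounds an approximation error (e.g., Banerjee et al., 2025). Liu and Wang (2018) showed that for some queries there is no error. For a kernel built from finitely many features, every full-rank fixed point integrates a linear space of functions exactly. They call this space the *Stein matching set*. For linear features and a Gaussian target it consists of all quadratics. They suggested "programming" the algorithm by adding features for the queries of interest.

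Polynomial Stein control variates have the same exactness on Gaussians (Assaraf and Caffarel, 1999; Mira et al., 2013; South et al., 2022). The dynamics of the linear kernel were analyzed by Liu et al. (2023). Balasubramanian et al. (2026) transferred such results to diffeomorphic images of Gaussians, using kernels adapted to the target.

For a *single* target, exactness is cheap in principle, because the $d$ components of a solution of the Stein equation can serve as features. The Gaussian result is useful because its features do not depend on the unknown parameters. This raises a question that, to our knowledge, has not been studied:

> For which families of targets is one finite set of features exact, and how many features are needed?

We know of no earlier converse to the Gaussian results. The only lower bound we know counts the dimension of the matching set, and it says nothing about a single query.

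**Our Results** We place no algebraic restriction on the features, and obtain three answers.

*i)* On the exponential tilts of a smooth density, a query has an exact kernel if and only if its expectation is a rational function of the parameter. For the mean, this holds exactly when the density is a Gaussian times a polynomial. In that case, explicit kernels are exact for moments of any given order.

*ii)* On the family $\mathcal N(\theta,I)$, exact feature sets and algebraic branching programs simulate each other. The expected determinant of an $N\times N$ Gaussian matrix needs only $O(N^3)$ features. The expected permanent needs superpolynomially many if and only if $\mathrm{VBP}\ne\mathrm{VNP}$ over $\mathbb R$.

*iii)* If the covariance ranges over any open set, the moment $\mathbb E[x_1\cdots x_d]$, for even $d$, needs $2^{\Theta(d)}$ features. So does one coordinate of the posterior mean in linear regression with the prior $\propto\prod_i(1+x_i^2)e^{-x_i^2/2}$. These bounds use no complexity assumption.

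The third result is the main technical contribution. A full-rank fixed point has at least as many particles as features, so it also bounds the number of particles that such a kernel requires.

## 2 Background

Throughout, a target is a positive $C^1$ probability density on $\mathbb R^d$, and a query is a continuous function. We write $\gamma_{\mu,\Sigma}$ for the density of $\mathcal N(\mu,\Sigma)$, and $\mathrm{Poly}(t)$ for the polynomials of degree at most $t$. A *form* is a homogeneous polynomial.

**Stein Operator** For a scalar function $\phi\in C^1$, let

$$
\mathcal P_p\phi=\nabla\phi+\phi\nabla\log p=\nabla(p\phi)/p .
$$

We call $\phi$ *admissible* for $p$ if $\phi$ and $\mathcal P_p\phi$ are $p$-integrable. Then $p\phi\in W^{1,1}(\mathbb R^d)$, which gives Stein's identity $\mathbb E_p[\mathcal P_p\phi]=0$.

**Feature-based SVGD** A kernel of rank $m$ has the form $k(x,x')=\sum_{\ell=1}^m\phi_\ell(x)\phi_\ell(x')$, with linearly independent features $\phi_\ell$. A configuration $\{x_i\}_{i=1}^n$ has *full rank* if the matrix $[\phi_\ell(x_i)]$ has rank $m$. Liu and Wang (2018) showed that such a configuration is a fixed point of SVGD if and only if

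$$
\frac1n\sum_{i=1}^n\mathcal P_p\phi_\ell(x_i)=0,\qquad \ell=1,\dots,m. \tag{1}
$$

For admissible features, it then integrates exactly every $f$ that satisfies the Stein equation

$$
f=b+\sum_{\ell=1}^m a_\ell^\top\mathcal P_p\phi_\ell\qquad\text{for some } b\in\mathbb R,\ a_\ell\in\mathbb R^d. \tag{2}
$$

These functions form the matching set $\mathcal F^*_p$. Taking expectations in (2) gives $b=\mathbb E_pf$.

**Algebraic Branching Programs** An algebraic branching program (Nisan, 1991) is a directed acyclic graph with a source and a sink, whose edges are labelled by real affine functions of $\theta$. It computes the sum, over all paths from source to sink, of the product of the labels. We write $\mathrm{abp}(g)$ for the fewest vertices in a program that computes $g$.

The $N\times N$ determinant has $\mathrm{abp}=O(N^3)$ (Mahajan and Vinay, 1997). The conjecture $\mathrm{VBP}\neq\mathrm{VNP}$, which goes back to Valiant (1979), is equivalent to the statement that the permanent has no programs of polynomial size.

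## 3 Exact Kernels for Families of Targets

Section 3.1 reduces exactness to the Stein equation. Section 3.2 determines when an exact kernel exists. Sections 3.3 and 3.4 count features, first for known and then for unknown covariance. Longer proofs are in the Appendix.

### 3.1 Exactness and the Stein Equation

**Definition 3.1.** A finite-rank kernel is *exact for $f$ on a family of targets* if, for every $p$ in the family, its features are admissible, $f$ is $p$-integrable, and every full-rank fixed point, with any number of particles, satisfies $\frac1n\sum_i f(x_i)=\mathbb E_pf$.

The matching set gives a sufficient condition for exactness. The condition is also necessary, so our negative results concern the fixed points themselves.

**Lemma 3.2.** *Let the features be admissible for $p$, and let $f$ be a $p$-integrable query. Full-rank fixed points exist for all large $n$. If $f\notin\mathcal F_p^*$, then for all large $n$ one of them has $\frac1n\sum_if(x_i)\neq\mathbb E_pf$.*

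Now suppose that $\nabla\log p_\theta(x)$ is affine in a parameter $\theta$, as it is in any exponential family. Then all the functions in (2) lie in one finite-dimensional space that does not depend on $\theta$. In a basis of this space, (2) is a linear system in the $md+1$ unknowns $(b,a_1,\dots,a_m)$. Its matrix $M(\theta)$ is affine in $\theta$, and its right-hand side is constant.

By Lemma 3.2, exactness means that this system is solvable for every $\theta$. Choose a largest square submatrix $A(\theta)$ whose determinant is not identically zero. Where $\det A(\theta)\ne0$, the selected columns span the range of $M(\theta)$, so some solution is supported on those columns. This proves the following.

**Lemma 3.3.** *Let $\nabla\log p_\theta$ be affine in $\theta$, with $\theta$ in a nonempty open set. Suppose a kernel of rank $m$ is exact for $f$ on $\{p_\theta\}$. Then there are a constant vector $c$ and an affine square matrix $A(\theta)$ of size at most $md+1$, with $\det A\not\equiv0$, such that the following holds. Whenever $\det A(\theta)\ne0$, equation (2) has a solution in which a fixed subset of the unknowns equals $A(\theta)^{-1}c$ and the rest vanish. In particular, $\mathbb E_{p_\theta}f$ is a rational function of $\theta$.*

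Linear systems of this kind are familiar in symbolic integration (Almkvist and Zeilberger, 1990). We use them here to constrain features that are not known in advance.

### 3.2 Targets with an Exact Kernel

Let $p_0$ be a target with $Z(\theta)=\int e^{\theta^\top x}p_0(x)\,dx<\infty$ for all $\theta$. Its tilts are

$$
p_\theta(x)=e^{\theta^\top x}p_0(x)/Z(\theta),\qquad\theta\in\mathbb R^d. \tag{3}
$$

For example, the posteriors of $x$ given an observation $\theta\sim\mathcal N(x,I)$ have this form, for any positive $C^1$ prior. On such families, rationality is the only obstruction.

**Theorem 3.4.** *Let $p_0$ and $f$ be smooth. Assume that $p_0$, $fp_0$ and all their derivatives are integrable against $e^{\theta^\top x}$ for every $\theta$. Then some finite-rank kernel is exact for $f$ on (3) if and only if $\mathbb E_{p_\theta}f$ is rational in $\theta$.*

For the mean we can list all cases, without the extra smoothness assumptions.

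**Theorem 3.5.** *Some finite-rank kernel is exact for $x_1,\dots,x_d$ on (3) if and only if $p_0=q\gamma$ for a positive polynomial $q$ and a Gaussian density $\gamma$.*

*Moreover, for any positive polynomial $q$ and any $t\ge1$, the kernel*

$$
k(x,x')=\frac{(1+x^\top x')^{\deg q+t-1}}{q(x)\,q(x')} \tag{4}
$$

*is exact for all of $\mathrm{Poly}(t)$ on all targets proportional to $q\gamma_{\mu,\Sigma}$.*

Taking $q=1$ and $t=2$ recovers the Gaussian theorem of Liu and Wang (2018). The weighting in (4) is the one used in gradient-free SVGD (Han and Liu, 2018).

The necessity part rests on the argument of Marcinkiewicz (1939). Alghamdi and Calmon (2021) used his theorem to show that a scalar posterior mean under Gaussian noise is *polynomial* only for Gaussian or degenerate priors. Our proof treats *rational* posterior means in any dimension.

**Remark** Consider logistic regression with a nonzero design and a Gaussian prior whose mean varies. The posteriors have the form (3), where $p_0$ is a Gaussian divided by a product of factors $1+e^{-w^\top x}$. This product has complex zeros, so $p_0$ is not entire and cannot equal $q\gamma$. Hence no finite set of features is exact for the posterior mean in this model.

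### 3.3 Features as Branching Programs

Consider the family $\mathcal N(\theta,I)$, $\theta\in\mathbb R^d$, and write $\hat f(\theta)=\mathbb E_{\mathcal N(\theta,I)}f$. This function is entire, so it is rational only if it is a polynomial. The transform $f\mapsto\hat f$ is injective and maps each $\mathrm{Poly}(t)$ onto itself. By Lemma 3.3, only polynomial queries can have exact kernels.

The polynomial kernel can be very wasteful for one query. For $f=x_1\cdots x_d$ it has $\binom{2d-1}{d}$ features. However,

$$
x_1\cdots x_d-\theta_1\cdots\theta_d=\sum_{j=1}^d x_1\cdots x_{j-1}\,(x_j-\theta_j)\,\theta_{j+1}\cdots\theta_d
$$

is a Stein equation for the $d$ features $1,\ x_1,\ x_1x_2,\ \dots,\ x_1\cdots x_{d-1}$. These features are the intermediate results in a computation of the product. Every branching program gives features in this way, and there is a converse.

**Theorem 3.6.** *Let $f$ be a polynomial of degree $t\ge1$. Let $m(f)$ be the least rank of a kernel that is exact for $f$ on $\{\mathcal N(\theta,I):\theta\in\mathbb R^d\}$. Then*

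$$
m(f)\ \le\ \mathrm{abp}(\hat f)\ \le\ (t+1)\big(d\,m(f)+1\big)+2 .
$$

Multilinear polynomials satisfy $\hat f=f$. Therefore $m(\det_N)=O(N^3)$, and $m(\mathrm{perm}_N)$ is polynomially bounded if and only if $\mathrm{VBP}=\mathrm{VNP}$ over $\mathbb R$.

### 3.4 Unknown Covariance Needs Exponentially Many Features

By Theorem 3.6, any superpolynomial lower bound for known covariance is also a lower bound for general branching programs. Unknown covariance is different. The features are functions of only $d$ variables, but they must serve about $d^2/2$ parameters. This restricts them enough to allow unconditional bounds.

For a positive polynomial $q$ and a nonempty open set $U$ of positive definite matrices, let

$$
\mathcal G(q,U)=\{p\propto q\,\gamma_{\mu,\Sigma}:\ \mu\in\mathbb R^d,\ \Sigma\in U\}.
$$

**Theorem 3.7.** *The following hold for every such $U$.*

*1) Let $f$ be a polynomial of even degree $t\ge 2$. Suppose its top-degree part satisfies $f_t(T\eta)=\eta_1\cdots\eta_t$ for some $T\in\mathbb R^{d\times t}$. Then every kernel that is exact for $f$ on $\mathcal G(1,U)$ has rank*

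$$
m\ge2^{\lfloor t/40\rfloor-1}.
$$

*2) Let $q(x)=\prod_{i=1}^d(1+x_i^2)$. Then every kernel that is exact for even one coordinate $x_j$ on $\mathcal G(q,U)$ has rank*

$$
m\ge2^{\lfloor (d-2)/80\rfloor-1}.
$$

The kernel (4) has rank at most $4^d$ for the query $x_1\cdots x_d$, and rank $\binom{3d}{d}\le8^d$ in part 2. So the optimal rank is $2^{\Theta(d)}$ in both cases. We have not optimized the constants.

Part 1 also applies to $\det_N$ for even $N$, by restricting to diagonal matrices. The determinant therefore needs $O(N^3)$ features at $\Sigma=I$, and $2^{\Omega(N)}$ features on any neighborhood of $I$.

**Bayesian Linear Regression** Let $y\sim\mathcal N(Bx,I)$, with prior $\propto\prod_i(1+x_i^2)e^{-x_i^2/2}$. The posterior is proportional to $q\gamma_{\mu,\Sigma}$, where $\Sigma=(I+B^\top B)^{-1}$ and $\mu=\Sigma B^\top y$.

For diagonal designs $B$ the posterior factorizes. By (4), three features are then exact for the posterior mean of $x_j$. If instead $B$ ranges over an open set of invertible matrices, however small, and $y$ is arbitrary, part 2 applies. An exact kernel still exists, but its rank must be exponential in $d$.

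**Idea of the Proof** We expand the Stein equation in a perturbation $S$ of the covariance. In part 1, this gives an identity

$$
\mathbb E_{\mathcal N(0,S)}f_t=\sum_{i\le d,\ \ell\le m}c_{i\ell}(S)\,\mathbb E_{\mathcal N(0,S)}[x_iw_\ell],
$$

where the $c_{i\ell}$ have a degree $s$ that we may choose, and each feature contributes one form $w_\ell$.

We then integrate this identity over imaginary correlations. The result is that the derivatives of $f_t$ of order $2s$ lie in the ideal generated by the derivatives of the $w_\ell$ of order only $s$. The method of shifted partial derivatives (Kayal, 2012; Gupta et al., 2014) turns this gap into an exponential bound. Part 2 reduces to the same count by continuing the covariance to an indefinite matrix.

**Remark** The proofs use only equation (2), so they also apply to Stein control variates. The span of $J$ control variates $\nabla^\top\psi+\psi^\top\nabla\log p$ lies in the matching set of the at most $dJ$ components of the fields $\psi$. If these components are admissible and the variance is zero on the whole family, the bounds of Theorem 3.7 hold with $dJ$ in place of $m$.

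## 4 Conclusion

We have described how far the exactness of feature-based SVGD extends beyond Gaussian means and covariances. For the mean on a family of tilts, it extends to Gaussians times polynomials and no further. For known covariance, choosing features is equivalent to writing a branching program. For unknown covariance, a single moment can require exponentially many features.

These results concern finite-rank kernels that are exact at all full-rank fixed points. They do not address convergence of the iteration, or kernels tuned to one particle number. They also leave open how many features are needed when a small error is allowed.

## A Proof of Lemma 3.2

We use the following result.

**Theorem A.1** (Seymour and Zaslavsky, 1984). *Let $\tilde p$ be a probability measure of full support on a path-connected space, and let $g$ be a continuous, integrable map into $\mathbb R^J$. For every sufficiently large $n$, there are points $x_1,\dots,x_n$, not necessarily distinct, with $\frac1n\sum_ig(x_i)=\mathbb E_{\tilde p}\,g$.*

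If $f\in\mathcal F_p^*$, put $h=0$. Otherwise, $f$ lies outside the finite-dimensional subspace $\mathcal F^*_p$ of $L^1(p)$, because continuous functions that agree almost everywhere are equal. By duality, there is then a measurable $h$ with $|h|\le1/2$ such that $\mathbb E_p[hf]\neq0$ and $\mathbb E_p[hg]=0$ for all $g\in\mathcal F_p^*$.

In both cases $\tilde p=(1+h)p$ is a positive probability density, and $\mathbb E_{\tilde p}[\mathcal P_p\phi_\ell]=0$ for all $\ell$. Write $\phi=(\phi_1,\dots,\phi_m)^\top$. Apply Theorem A.1 to the map whose components are $f$, the functions $\mathcal P_p\phi_\ell$, and the matrix $\phi\phi^\top/(1+\|\phi\|^2)$.

The features are linearly independent, so this matrix has positive definite expectation. Hence the points have full rank. They satisfy (1), so they form a fixed point. Their average of $f$ is $\mathbb E_pf+\mathbb E_p[hf]$. ∎

## B Proof of Theorem 3.4

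Necessity is Lemma 3.3. Conversely, let $\mathbb E_{p_\theta}f=R(\theta)/D(\theta)$ with $R$ and $D$ coprime.

First, $D$ has no real zero. Indeed, $\mathbb E_{p_\theta}f$ is holomorphic in a complex neighborhood of each real $\theta$. A real zero of $D$ would therefore force $R$ to vanish on an open piece of the complex hypersurface $\{D=0\}$, contradicting coprimality.

Integration by parts shows that $D(-\nabla)(fp_0)$ and $R(-\nabla)p_0$ have the same Laplace transform, so they are equal. Write

$$
D(\theta)-D(\xi)=\sum_i(\theta_i-\xi_i)D_i(\theta,\xi)
$$

with polynomials $D_i$, and define $R_i$ in the same way. Substituting $\xi=-\nabla$ gives

$$
\big(D(\theta)f-R(\theta)\big)p_0=\sum_{i=1}^d(\theta_i+\partial_i)\Big[D_i(\theta,-\nabla)(fp_0)-R_i(\theta,-\nabla)p_0\Big].
$$

Since $\mathcal P_{p_\theta}\phi=(\theta+\nabla)(p_0\phi)/p_0$, dividing by $D(\theta)p_0$ gives (2). As features we take a basis for the span of the functions $\partial^\alpha p_0/p_0$ and $\partial^\alpha(fp_0)/p_0$ with $|\alpha|\le\max(\deg R,\deg D)$. They do not depend on $\theta$, and they are admissible by assumption. ∎

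## C Proof of Theorem 3.5

**Sufficiency.** Let $p\propto q\gamma$ with $\gamma=\gamma_{\mu,\Sigma}$. For any $u\in C^1$,

$$
q\,\mathcal P_p(u/q)=\mathcal P_\gamma u,\qquad -\Sigma\,\mathcal P_\gamma u=(x-\mu)u-\Sigma\nabla u. \tag{5}
$$

By the second identity and induction on the degree, each polynomial of degree at most $j+1$ is a constant plus a sum of terms $a^\top\mathcal P_\gamma u$ with $u\in\mathrm{Poly}(j)$. The constant is the mean of the polynomial under $\gamma$.

For $f\in\mathrm{Poly}(t)$, apply this to $(f-\mathbb E_pf)q$, whose mean under $\gamma$ is zero, and divide by $q$. This gives (2) with features $u/q$, where $u\in\mathrm{Poly}(\deg q+t-1)$. These functions are admissible, and they make up the feature space of (4). Finally, every tilt of $q\gamma$ is proportional to $q$ times a Gaussian.

**Necessity.** The function $Z$ is entire on $\mathbb C^d$, and $\mathbb E_{p_\theta}x=\nabla Z/Z$. By Lemma 3.3 there are a nonzero polynomial $D$ and a polynomial vector $R$ such that $D\nabla Z=RZ$ on $\mathbb C^d$.

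*Step 1: factoring $Z$.* Suppose $Z$ vanished at a point where $D\ne0$. Uniqueness for linear differential equations, along lines through that point, would give $Z\equiv0$. So all zeros of $Z$ lie in $\{D=0\}$.

Let $K$ be the product of the complex irreducible factors of $D$, each raised to the order of vanishing of $Z$ along its zero set. Then $Z/K$ is holomorphic and nonzero outside an analytic set of codimension at least two. It therefore extends to an entire function without zeros, so $Z=Ke^L$ with $L$ entire. The gradient $\nabla L=R/D-\nabla K/K$ is both rational and entire. Hence $L$ is a polynomial.

Normalize so that $K(0)=1$ and $L(0)=0$. The factorization is then unique, and complex conjugation shows that $K$ and $L$ have real coefficients.

*Step 2: $L$ has degree at most two.* This is Marcinkiewicz's argument. Suppose $j=\deg L\ge3$. Choose a real $\theta$ at which the top-degree part of $L$ takes a value $c\ne0$. Since $p_0$ is positive,

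$$
|Z(\rho e^{\mathrm i\alpha}\theta)|\le Z(\rho\cos\alpha\;\theta)\qquad\text{for all }\rho>0,\ \alpha\in\mathbb R.
$$

Take logarithms, divide by $\rho^j$, and let $\rho\to\infty$. The polynomial $z\mapsto K(z\theta)$ is nonzero, so it contributes only $O(\log\rho)$. We obtain $c\cos(j\alpha)\le c\cos^j\alpha$. This fails at $\alpha=2\pi/j$ if $c>0$, and at $\alpha=\pi/j$ if $c<0$.

*Step 3: inversion.* We now have $L(\theta)=\mu^\top\theta+\frac12\theta^\top\Sigma\theta$. By the Riemann–Lebesgue lemma, $Z(\mathrm i\xi)\to0$ along every real line through the origin. Since $K(0)=1$, this forces $\Sigma\succ0$. Uniqueness of Laplace transforms gives $p_0=K(-\nabla)\gamma_{\mu,\Sigma}$. This is a polynomial times $\gamma_{\mu,\Sigma}$, and the polynomial is positive because $p_0$ is. ∎

## D Proof of Theorem 3.6

For $p=\mathcal N(\theta,I)$ and a polynomial $u$, Gaussian integration by parts gives

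$$
\widehat{\mathcal P_pu}(\eta)=(\theta-\eta)\,\hat u(\eta). \tag{6}
$$

**From a program to features.** Take a program for $\hat f$. For each vertex $v$, let $F_v$ be the sum over paths from the source to $v$, and let $B_v$ be the sum over paths from $v$ to the sink. Let $a_{vw}$ be the gradient of the label on the edge $v\to w$. Telescoping the product along each path gives

$$
\hat f(\eta)-\hat f(\theta)=\sum_{v\to w}F_v(\eta)\;a_{vw}^\top(\eta-\theta)\;B_w(\theta).
$$

Choose polynomials $\phi_v$ with $\hat\phi_v=F_v$. By (6) and injectivity of the transform,

$$
f=\hat f(\theta)-\sum_{v\to w}B_w(\theta)\,a_{vw}^\top\mathcal P_p\phi_v .
$$

A basis for the span of the $\phi_v$ therefore gives an exact kernel, and $m(f)\le\mathrm{abp}(\hat f)$.

**From features to a program.** Lemma 3.3 gives $\hat f(\theta)=e^\top A(\theta)^{-1}c$ for a constant vector $e$, where $A$ has size at most $d\,m(f)+1$. Choose $\theta_0$ with $A(\theta_0)$ invertible. Write $A(\theta)=A(\theta_0)(I-N(\theta))$, so that $N$ is linear in $\theta-\theta_0$.

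The Neumann series is the Taylor series of $\hat f$ at $\theta_0$. Since $\hat f$ has degree $t$,

$$
\hat f(\theta)=\sum_{j=0}^te^\top N(\theta)^jA(\theta_0)^{-1}c .
$$

Build layers $0,\dots,t$, each of the size of $A$. Join the source to layer $0$ with labels $e$, consecutive layers with labels $N(\theta)$, and every layer to the sink with labels $A(\theta_0)^{-1}c$. This program computes $\hat f$ and has the stated size. ∎

## E Proof of Theorem 3.7

For a polynomial $g(\eta)$ and any symmetric matrix $S$, possibly complex, define

$$
\mathbb E_Sg=\big(e^{\frac12\nabla^\top S\nabla}g\big)(0).
$$

This is a polynomial in $S$, and it equals $\mathbb E_{\mathcal N(0,S)}g$ when $S\succeq0$. The Gaussian identities

$$
\mathbb E_{TST^\top}g=\mathbb E_S[g\circ T],\qquad\mathbb E_S[\eta^\top\psi]=\mathbb E_S[\nabla^\top S\psi] \tag{7}
$$

are polynomial in $S$, so they hold for all symmetric $S$. We write $g_j$ for the homogeneous part of degree $j$ in the Taylor expansion of $g$ at zero.

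Fix an even $t$ and an integer $s\ge1$ with $4s<t$. For polynomials $G,Q$ with $Q(0)\ne0$, put $r(S)=\mathbb E_SG/\mathbb E_SQ$ and

$$
H[G,Q](S)=\mathbb E_SG_t-\sum_{j=0}^sr_j(S)\,\mathbb E_SQ_{t-2j}.
$$

This is a form of degree $t/2$ in $S$. It is linear in $G$, and it does not change when $Q$ is multiplied by a nonzero constant. It also satisfies

$$
H[Q,Q]=0,\qquad H[G,1]=\mathbb E_SG_t,\qquad H[G,Q](TST^\top)=H[G\circ T,Q\circ T](S).
$$

Assume from now on that a kernel of rank $m$ is exact for a polynomial $f$ on $\mathcal G(q,U)$. For a vector $\mu_0$ and a real symmetric matrix $\Sigma_0$, define

$$
G(\eta)=\big(e^{\frac12\nabla^\top\Sigma_0\nabla}(fq)\big)(\mu_0+\eta),\qquad Q(\eta)=\big(e^{\frac12\nabla^\top\Sigma_0\nabla}q\big)(\mu_0+\eta). \tag{8}
$$

### E.1 From Features to an Identity of Forms

**Lemma E.1.** *For each $(\mu_0,\Sigma_0)$ in a nonempty open set, there are forms $w_1,\dots,w_m$ of degree $t-2s-1$ in $\eta$, and forms $c_{i\ell}$ of degree $s$ in $S$, such that*

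$$
H[G,Q](S)=\sum_{i=1}^d\sum_{\ell=1}^mc_{i\ell}(S)\,\mathbb E_S[\eta_iw_\ell].
$$

*Proof.* The score is affine in the natural parameters $(\Sigma^{-1}\mu,\Sigma^{-1})$, so Lemma 3.3 applies. Take any $(\mu_0,\Sigma_0)\in\mathbb R^d\times U$ at which $\det A\neq0$, and put $u_\ell=q\phi_\ell$.

Write (2) for the parameters $(\mu_0,\Sigma_0+S)$ with $S$ small. The expectation of $f$ under this target is $r(S)$. Multiplying by $q$ and using (5), we get

$$
fq-r(S)q=\sum_\ell b_\ell(S)^\top\big[(x-\mu_0)u_\ell-(\Sigma_0+S)\nabla u_\ell\big], \tag{9}
$$

where the vectors $b_\ell(S)$ are rational in $S$ and regular at $S=0$.

Let $\tilde u(\eta)=\int u\,\gamma_{\mu_0+\eta,\Sigma_0}$. Admissibility holds for every mean, so $|u_\ell|e^{C\|x\|}\gamma_{\mu_0,\Sigma_0}$ is integrable for every $C$. Hence $\tilde u_\ell$ is analytic. Differentiation under the integral and Stein's identity give, respectively,

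$$
\widetilde{(x-\mu_0)u_\ell}=(\eta+\Sigma_0\nabla)\tilde u_\ell,\qquad\widetilde{\nabla u_\ell}=\nabla\tilde u_\ell .
$$

So (9) transforms into

$$
G-r(S)Q=\sum_\ell b_\ell(S)^\top(\eta-S\nabla)\tilde u_\ell .
$$

Put $\psi_j=\sum_\ell(b_\ell)_j(S)\,(\tilde u_\ell)_{t-2j-1}(\eta)$ for $0\le j\le s$, and $\psi_{-1}=0$. Comparing the terms of degree $j$ in $S$ and degree $t-2j$ in $\eta$ gives

$$
\mathbf 1_{j=0}\,G_t-r_j(S)Q_{t-2j}=\eta^\top\psi_j-\nabla^\top S\psi_{j-1}.
$$

Apply $\mathbb E_S$ in the variable $\eta$, and sum over $j=0,\dots,s$. By (7), the right side telescopes to $\mathbb E_S[\eta^\top\psi_s]$. This is the claim, with $w_\ell=(\tilde u_\ell)_{t-2s-1}$. ∎

### E.2 Integrating over Imaginary Correlations

In this subsection $\eta$ has $\nu$ coordinates, where $\nu$ is arbitrary. Spans and ideals are taken over $\mathbb C$.

**Lemma E.2.** *There is a linear map $\Lambda$ from forms of degree $t/2$ in $S$ to polynomials in $(\eta,a)\in\mathbb R^\nu\times\mathbb R^\nu$, homogeneous of degree $t-2s$ in $\eta$, with the following properties.*

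*1) For every form $g$ of degree $t$, we have $\Lambda(\mathbb E_Sg)=C\,(a^\top\nabla)^{2s}g(\eta)$, where $C=C(t,s)\neq0$.*

*2) Let $g$ be a form of degree $t-2s$, and let $c(S)$ be a form of degree $s$. For each fixed $a$, the polynomial $\Lambda(c\,\mathbb E_Sg)$ lies in the ideal generated by the partial derivatives of $g$ of order at most $s$.*

*Proof.* Given a form $H(S)$, substitute

$$
S=\eta\eta^\top+aa^\top+\mathrm iv(\eta a^\top+a\eta^\top),\qquad v\in\mathbb R. \tag{10}
$$

Each factor of $v$ comes with a factor of $a$. So in any polynomial in $S$, the part of degree $j$ in $a$ has degree at most $j$ in $v$. Let $H^{[2s]}$ be the part of $H$ of degree $2s$ in $a$, and define

$$
\Lambda H=\int_{\mathbb R}H^{[2s]}(\eta,a,v)\,(1+v^2)^{-(t-2s+1)/2}\,dv .
$$

The integral converges because $t>4s$.

For a form $g$ of even degree $\tau$, identity (7) and Taylor's formula give, under (10),

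$$
\mathbb E_Sg=\sum_{\sigma=0}^\tau\frac{(a^\top\nabla)^\sigma g(\eta)}{\sigma!}\,M_{\tau,\sigma}(v),\qquad M_{\tau,\sigma}(v)=\mathbb E_{\left(\begin{smallmatrix}1&\mathrm iv\\ \mathrm iv&1\end{smallmatrix}\right)}\big[x^{\tau-\sigma}y^\sigma\big]. \tag{11}
$$

Let $X,Y$ be independent standard normal variables, and let $\chi(w)=e^{-w^2/2}$. The Gaussian integral with precision matrix $\left(\begin{smallmatrix}1&-\mathrm iv\\-\mathrm iv&1\end{smallmatrix}\right)$, whose determinant is $1+v^2$, gives

$$
\frac{M_{\tau,\sigma}(v)}{(1+v^2)^{(\tau+1)/2}}=\mathbb E\big[X^{\tau-\sigma}Y^\sigma e^{\mathrm ivXY}\big]=\mathrm i^{-\sigma}\,\mathbb E\big[X^{\tau-\sigma}\chi^{(\sigma)}(vX)\big].
$$

If $\sigma+j<\tau$, Fubini's theorem and the substitution $w=vX$ give

$$
\int_{\mathbb R}\frac{v^jM_{\tau,\sigma}(v)}{(1+v^2)^{(\tau+1)/2}}\,dv=\mathrm i^{-\sigma}\,\mathbb E\left[\frac{X^{\tau-\sigma-j}}{|X|}\right]\int_{\mathbb R}w^j\chi^{(\sigma)}(w)\,dw. \tag{12}
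$$

Integration by parts shows that (12) is zero for $j<\sigma$. For $j=\sigma$ it is nonzero: the last integral equals $(-1)^\sigma\sigma!\sqrt{2\pi}$, and the expectation is positive because $\tau-2\sigma$ is even.

For 1), use (11) with $\tau=t$. Only the term $\sigma=2s$ has degree $2s$ in $a$. The weight in $\Lambda$ is $(1+v^2)^s$ times the weight in (12). Expanding $(1+v^2)^s$ gives powers $v^j$ with $j\le2s$, and $\sigma+j\le4s<\tau$. Only $j=2s$ contributes, and its contribution is nonzero.

For 2), use (11) with $\tau=t-2s$. The two weights now agree. The term of index $\sigma\le 2s$ in (11) is multiplied by the part of $c$ of degree $2s-\sigma$ in $a$. This part contains only powers $v^j$ with $j\le2s-\sigma$, and $\sigma+j\le2s<\tau$. If $\sigma>s$, then $j<\sigma$, so the term integrates to zero. Only derivatives of $g$ of order $\sigma\le s$ remain. ∎

### E.3 Counting Shifted Derivatives

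Following Kayal (2012), we measure $H$ by

$$
\rho(H)=\dim\operatorname{span}\{\eta^\beta\,\Lambda H(\eta,a):\ |\beta|=\nu,\ a\in\mathbb R^\nu\}.
$$

This is the rank of a finite matrix whose entries are linear in $H$. Its rows are indexed by $\beta$ and by the monomials in $a$. An upper bound on $\rho(H)$ therefore says that certain minors vanish, and it is preserved under limits.

**Lemma E.3.** *For every $T\in\mathbb R^{d\times\nu}$, every $\mu_0$, and every real symmetric $\Sigma_0$ with $Q(0)\ne0$,*

$$
\rho\big(H[G\circ T,Q\circ T]\big)\le m\binom{\nu+s-1}{s}\binom{2\nu+s}{\nu-1}. \tag{13}
$$

*Proof.* First take $(\mu_0,\Sigma_0)$ as in Lemma E.1, and replace $S$ by $TST^\top$ in that lemma. Then $H=H[G\circ T,Q\circ T]$ is a sum of terms $c(S)\,\mathbb E_Sg$, where each $g$ is a linear form times some $w_\ell\circ T$.

By Lemma E.2 and the product rule, $\Lambda H(\cdot,a)$ lies in the ideal generated by the derivatives of the $w_\ell\circ T$ of order at most $s$. By Euler's identity, the derivatives of order exactly $s$ generate the same ideal. There are at most $m\binom{\nu+s-1}{s}$ of them, each of degree $t-3s-1$.

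The polynomials $\eta^\beta\Lambda H$ have degree $\nu+t-2s$. So they are combinations of these generators with multipliers of degree $\nu+s+1$. Such multipliers form a space of dimension $\binom{2\nu+s}{\nu-1}$. This proves (13) on a nonempty open set of $(\mu_0,\Sigma_0)$.

For fixed $T$, the minors that express (13) are rational in $(\mu_0,\Sigma_0)$, and their denominators are powers of $Q(0)$. They vanish on an open set, so they vanish wherever $Q(0)\ne0$. ∎

**Lemma E.4.** *Let $\nu\ge40$ and $s=\lfloor\nu/40\rfloor$. Let $h=(\eta_1\cdots\eta_\nu)^\kappa$, where $\kappa\in\{1,2\}$ and $t=\kappa\nu$ is even. If $\rho(\mathbb E_Sh)$ is at most the right side of (13), then $m\ge2^{s-1}$.*

*Proof.* By Lemma E.2, the polynomials $\Lambda(\mathbb E_Sh)(\cdot,a)$ span all derivatives of $h$ of order $2s$. Their span contains $h/\prod_{i\in I}\eta_i$ for every set $I$ of size $2s$.

Multiply each of these by every monomial of degree $\nu$ in the variables outside $I$. The products are distinct monomials, because $I$ can be recovered as the set of variables with exponent $\kappa-1$. Hence $\rho(\mathbb E_Sh)\ge\binom\nu{2s}\binom{2\nu-2s-1}{\nu}$, and

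$$
m\ \ge\ \frac{\binom\nu{2s}}{\binom{\nu+s-1}{s}}\cdot\frac{\binom{2\nu-2s-1}{\nu}}{\binom{2\nu+s}{\nu-1}} .
$$

Since $\nu\ge40s$, the first ratio is at least

$$
\left(\frac{(\nu-2s)^2}{2s(\nu+s)}\right)^s\ge\left(\frac{38^2}{82}\right)^s\ge17^s .
$$

For the second ratio, follow $\binom{i+j}{i}$ from $(i,j)=(\nu,\nu-2s-1)$ to $(\nu+s+1,\nu-1)$, increasing $j$ first. Each of the $2s$ steps in $j$ multiplies it by at most $1+\nu/(\nu-2s)\le39/19$. Each of the $s+1$ steps in $i$ multiplies it by at most $2$. Since $2(39/19)^2<8.5$, the second ratio is at least $1/(2\cdot8.5^s)$. The product of the two bounds is $2^{s-1}$. ∎

### E.4 Completing the Proof

In both parts we take $s=\lfloor\nu/40\rfloor$, with $\nu$ as specified below. If $\nu<40$, the claimed bound is trivial.

**Part 1.** Take $\nu=t$, $\mu_0=0$ and $\Sigma_0=0$ in (8). Then $G=f$ and $Q=1$, so $H[G\circ T,1]=\mathbb E_S[\eta_1\cdots\eta_t]$. Lemmas E.3 and E.4 give the bound.

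**Part 2.** Put $\nu=\lfloor d/2\rfloor-1$, $t=2\nu$ and $N=2\nu+2\le d$. After permuting coordinates, we may assume that $f=x_{\nu+2}$.

The polynomial $1+\zeta^N$ has no real root. Pairing its conjugate roots gives real numbers $\alpha_j\neq0$, $\beta_j$ and $c>0$ with

$$
\prod_{j=1}^{\nu+1}\big(1+(\beta_j+\alpha_j\zeta)^2\big)=c\,(1+\zeta^N).
$$

For $\lambda>0$, make the substitution

$$
x_i=\eta_i+z\ \ (i\le\nu),\qquad x_{\nu+1}=1+z,\qquad x_{\nu+1+j}=\beta_j+\lambda\alpha_j\zeta\ \ (1\le j\le\nu+1),
$$

and set any remaining coordinate to zero. This has the form $x=\mu_0+T\eta+z\,\mathbf u+\zeta\,\mathbf v$, which defines $\mu_0$, $T$, $\mathbf u$ and $\mathbf v$. Under this substitution,

$$
f=\beta_1+\lambda\alpha_1\zeta,\qquad q=c\,(1+\lambda^N\zeta^N)\,W(z),
$$

where

$$
W(z)=\big(1+(1+z)^2\big)\prod_{i=1}^\nu\big(1+(\eta_i+z)^2\big)
$$

is monic of degree $N$ in $z$.

Choose the indefinite matrix $\Sigma_0=\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top$. Then $\frac12\nabla^\top\Sigma_0\nabla$ acts as $\partial_z\partial_\zeta$. The operator $e^{\partial_z\partial_\zeta}$, evaluated at $z=\zeta=0$, sends $\zeta^jW(z)$ to $W^{(j)}(0)$. So (8) gives

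$$
Q\circ T=c\,\big(W(0)+\lambda^NN!\big),\qquad G\circ T=\beta_1\,Q\circ T+c\lambda\alpha_1W'(0),
$$

where $W(0)$ and $W'(0)$ are polynomials in $\eta$. In particular $Q(0)>0$, so Lemma E.3 applies. By the properties of $H$,

$$
\frac{H[G\circ T,Q\circ T]}{c\lambda\alpha_1}=H\Big[W'(0),\ 1+\frac{W(0)}{\lambda^NN!}\Big]\ \longrightarrow\ H[W'(0),1]\qquad\text{as }\lambda\to\infty.
$$

The part of $W'(0)$ of degree $t$ is $2(\eta_1\cdots\eta_\nu)^2$. Hence the limit equals $2\,\mathbb E_S[(\eta_1\cdots\eta_\nu)^2]$. The bound (13) passes to this limit, and Lemma E.4 gives

$$
m\ \ge\ 2^{\lfloor\nu/40\rfloor-1}=2^{\lfloor(d-2)/80\rfloor-1}.\qquad∎
$$
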